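\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\bB}{\mathbb B}
\newcommand{\bS}{\mathbb S}
\newcommand{\wh}{\widehat}

\title{A Fixed-Point Doubling Iteration from a Complex Initial Matrix Finds the
Stabilizing Solution of a Stochastic Continuous-time Algebraic Riccati Equation
Whenever It Exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

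\begin{document}
\maketitle

\begin{abstract}
The FP-CARE\_SDA method of Huang, Kuo, Li and Lin solves a stochastic
continuous-time algebraic Riccati equation (SCARE) through a sequence of
deterministic Riccati equations. Their convergence theory requires sign
conditions on the weights and detectability. We allow arbitrary real symmetric
weights and start the method from any complex symmetric matrix with positive
definite imaginary part. We prove that it is well defined and converges
R-linearly whenever the SCARE has a mean-square stabilizing solution, with an
error bound valid at every step and with the exact convergence factor. If the
matrix inverted in the SCARE is singular at the solution, R-linear convergence
still holds after a geometrically decreasing imaginary shift of the weights.
The shifted iteration also characterizes the existence of a stabilizing
solution. Convergence is retained when each inner doubling iteration is stopped
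after any number of steps, provided that the Cayley parameters stay in a compact
subset of $(0,\infty)$. In the nonsingular case, with such parameters and finite
step numbers fixed in advance, the method converges in real arithmetic from
almost every real symmetric initial matrix.
\end{abstract}

\section{Introduction}
Consider a control system driven by independent standard Brownian motions
$w_1,\dots,w_r$, together with a quadratic cost,
\[
 dx=(Ax+Bu)\,dt+\sum_{i=1}^r(A_0^ix+B_0^iu)\,dw_i,\qquad
 \mathbb E\int_0^\infty\begin{bmatrix}x\\u\end{bmatrix}^{\top}
 M\begin{bmatrix}x\\u\end{bmatrix}dt .
\]
Here $A,A_0^i\in\mathbb R^{n\times n}$, $B,B_0^i\in\mathbb R^{n\times m}$, and
$M=\left[\begin{smallmatrix}Q&L\\L^\top&R\end{smallmatrix}\right]$ is real
symmetric. In the regulator problem $M\ge0$ and $R>0$. These conditions fail in
indefinite linear quadratic control, in $H_\infty$ control and in zero-sum
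games, and we do not impose them. Put $N_i=[A_0^i,\ B_0^i]$ and
\[
 \Pi(X)=\sum_{i=1}^rN_i^\top XN_i,\qquad
 \begin{bmatrix}Q_c(X)&L_c(X)\\L_c(X)^\top&R_c(X)\end{bmatrix}=M+\Pi(X).
\]
All these problems lead to the stochastic continuous-time algebraic Riccati
equation (SCARE)
\begin{equation}\label{eq:scare}
 A^\top X+XA+Q_c(X)-(XB+L_c(X))R_c(X)^{-1}(XB+L_c(X))^\top=0 .
\end{equation}

To include a singular $R_c(X)$, we write \eqref{eq:scare} without the inverse.
Let $J=[I_n,\ 0]$, $D=[A,\ B]$,
\[
 \cD(X)=J^\top XD+D^\top XJ,\qquad \Lambda(X)=M+\cD(X)+\Pi(X).
\]
A real symmetric $X_*$ is a \emph{stabilizing solution} if there is a gain
$F_*\in\mathbb R^{m\times n}$ such that
\begin{equation}\label{eq:stab}
 \Lambda(X_*)V_*=0,\qquad V_*=\begin{bmatrix}I\\F_*\end{bmatrix},
\end{equation}
and the feedback $u=F_*x$ is mean-square stabilizing. The latter means that all
eigenvalues of $\cL+\Psi$ have negative real parts, where $A_*=A+BF_*$ and
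\[
 \cL(P)=A_*^\top P+PA_*,\qquad \Psi(P)=V_*^\top\Pi(P)V_* .
\]
We call $X_*$ \emph{regular} if $R_c(X_*)$ is nonsingular, of any inertia. In
that case \eqref{eq:stab} says that $X_*$ solves \eqref{eq:scare} and that
$F_*=-R_c(X_*)^{-1}(X_*B+L_c(X_*))^\top$. The general notion is the one that
appears in the characterization of closed-loop saddle points by Sun, Yong and
Zhang \cite{syz}. We write
\[
 \cT=-\cL^{-1}\Psi,\qquad \rho_*=\rho(\cT),
\]
where $\rho$ is the spectral radius. It is known that $\rho_*<1$ at a
stabilizing solution (Lemma~\ref{lem:schneider}).

Huang, Kuo, Li and Lin \cite{hkll} proposed the FP-CARE\_SDA method. It freezes
$Q_c,L_c,R_c$ at the current iterate and solves the resulting deterministic
equation (CARE) by the structure-preserving doubling algorithm (SDA). They assume
$M\ge0$, $R>0$, stabilizability, detectability and an inclusion of null spaces.
They prove monotone convergence from $X_0=0$ or from a suitable supersolution,
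and R-linear convergence if the spectral radius at the limit is less than one
\cite[Theorems 3.3--3.5]{hkll}. In \cite{hkll2} they implement the method with a
truncated SDA, but the analysis keeps assumptions of the same kind and treats
the inner solutions as exact.

The other global methods known to us also need sign conditions. The iterations
of Guo and Liang \cite{gl1} treat the regulator problem. Newton's method
\cite{dh}, started from a stabilizing matrix, and semidefinite programming
\cite{az} allow an indefinite $M$, but seek a solution at which $R_c$ is
definite. For games, Feng and Anderson \cite{fa}, Dragan and Ivanov \cite{di} and
Wang \cite{w1} solve a sequence of definite SCAREs. The most general of these
results \cite{w1} assumes that the two diagonal blocks of $R$ are definite with
opposite signs, together with stabilizability, detectability and the solvability
of an auxiliary SCARE. Sequences of deterministic game equations are used in
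\cite{ad,w2}, again for equations with a prescribed sign structure. A recent
fixed-point iteration for $H_\infty$ equations \cite{gl2} concerns the case
without noise. Without noise, convergence of Riccati flows from generic initial
values is classical and follows from the Hamiltonian matrix \cite{shayman}, a
tool that is not available for \eqref{eq:scare}.

Our aim is to compute $X_*$ assuming only that it exists. We know of no earlier
iteration for SCAREs with this guarantee. The change to FP-CARE\_SDA is to take a
complex symmetric $X_0$ with $\Im X_0>0$, for example $X_0=\iota\eta I$ with
$\iota=\sqrt{-1}$ and $\eta>0$. We obtain the following four results.
\begin{description}
\item{(i)} If a regular stabilizing solution exists, the iteration is well
defined and converges to it. For $X_0=\iota\eta I$ and every $k\ge0$,
\begin{equation}\label{eq:headline}
 \|X_k-X_*\|\le\bigl(\eta+\|X_*\|^2/\eta\bigr)\,\|\cT^k(I)\| .
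\end{equation}
The convergence factor is exactly $\rho_*$. If $X_*$ is not regular, R-linear
convergence holds after adding $\iota\epsilon_kI$ to $M$, with $\epsilon_k>0$
decreasing geometrically (Theorems~\ref{thm:main} and \ref{thm:rate}).
\item{(ii)} For arbitrary data, a stabilizing solution exists if and only if,
for some $\sigma\in(0,1)$, the iteration with $\epsilon_k=\sigma^k$ is well
defined and $\Im X_k=O(\sigma^k)$ (Theorem~\ref{thm:converse}).
\item{(iii)} In both cases of (i), the inner SDA never breaks down. It may be
stopped after any number of steps without losing R-linear convergence, if its
Cayley parameters stay in a compact subset of $(0,\infty)$
(Theorems~\ref{thm:sda} and \ref{thm:trunc}).
\item{(iv)} If $X_*$ is regular, and such parameters and finite numbers of
doubling steps are fixed in advance, the unshifted iteration converges
R-linearly from almost every real symmetric $X_0$ (Theorem~\ref{thm:real}).
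\end{description}
Under the assumptions of \cite{hkll,hkll2} there is a stabilizing solution
$X_*\ge0$ \cite[Theorem 1.1]{hkll2}, and it is regular because
$R_c(X_*)\ge R>0$. So those equations are covered. Even for them,
\eqref{eq:headline} has no counterpart for $X_0=0$ (Example~\ref{ex:definite}).

Our iterates are not monotone. We enclose them instead in matrix discs that touch
the real symmetric matrices at $X_*$. This is a matrix form of Julia's lemma and
of the Denjoy--Wolff argument \cite{shapiro}. Positive imaginary parts have been
used to obtain convergent iterations for other matrix equations by Helton,
Rashidi Far and Speicher \cite{hrs} and, with doubling, by Guo and Lin
\cite{guolin}. There the equation contains a complex spectral parameter and the
desired solution is complex. The passage to almost every real initial matrix
follows an idea from the iteration of inner functions \cite{aaronson}.

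Section~\ref{sec:method} describes the method and Section~\ref{sec:conv} proves
(i) and (ii). Sections~\ref{sec:sda} and \ref{sec:convtrunc} treat the truncated
method and prove (iii) and (iv). Section~\ref{sec:ex} gives two examples.

Throughout, $\top$ is the transpose, a superscript $*$ is the conjugate transpose,
and $\|\cdot\|$ is the spectral norm. A matrix is stable if its eigenvalues have
negative real parts. The space of complex symmetric $n\times n$ matrices is
$\bS^n$. Real and imaginary parts are taken entrywise, so that
$\Im(x^*Zx)=x^*(\Im Z)x$ for $Z\in\bS^n$. All statements concern exact
arithmetic.

\section{FP-CARE\_SDA Method with a Complex Initial Matrix}\label{sec:method}
Given $X_k\in\bS^n$ and $\epsilon_k\ge0$, let
\[
 M_k=\begin{bmatrix}Q_k&L_k\\L_k^\top&R_k\end{bmatrix}
 =M+\Pi(X_k)+\iota\epsilon_kI .
\]
If $R_k$ is nonsingular, put
\begin{equation}\label{eq:coef}
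 A_k=A-BR_k^{-1}L_k^\top,\quad G_k=BR_k^{-1}B^\top,\quad
 H_k=Q_k-L_kR_k^{-1}L_k^\top
\end{equation}
and consider the CARE
\begin{equation}\label{eq:care}
 \cR_k(X)\equiv A_k^\top X+XA_k-XG_kX+H_k=0 .
\end{equation}
A solution $X\in\bS^n$ of \eqref{eq:care} is called stabilizing if $A_k-G_kX$ is
stable. For $\epsilon_k=0$ these are the formulas of \cite{hkll}, and no complex
conjugation occurs in them. Our only assumption is the following.
\begin{description}
\item{(A)} The SCARE has a stabilizing solution $X_*$, with gain $F_*$. If $X_*$
is not regular, then $\epsilon_k>0$ for all $k$.
\end{description}
A linear map is called positive if it preserves positive semidefiniteness. We use
a standard result.

\begin{lemma}[\cite{schneider,dh}]\label{lem:schneider}
Let $\cL(P)=E^\top P+PE$ with $E$ real, and let $\Psi$ be a positive map on the
real symmetric matrices. The following are equivalent: \textup{(a)} all
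eigenvalues of $\cL+\Psi$ have negative real parts; \textup{(b)} $E$ is stable
and $\rho(\cL^{-1}\Psi)<1$; \textup{(c)} $(\cL+\Psi)(P)<0$ for some $P>0$.
\end{lemma}

Thus (A) implies that $A_*$ is stable and $\rho_*<1$. The map $\cT$ is positive,
because $-\cL^{-1}(S)=\int_0^\infty e^{A_*^\top t}Se^{A_*t}dt$.

For a real symmetric $P\ge0$, let $\bB(P)$ be the set of complex symmetric $Z$ of
the same size such that $\Im Z\ge0$ and
\begin{equation}\label{eq:disc}
 |y^*Zx|^2\le(y^*Py)\,\Im(x^*Zx)\qquad\text{for all complex }x,y .
\end{equation}
In dimension one this is the disc with center $\iota P/2$ and radius $P/2$. Note
that $\Im(x^*Zx)=0$ implies $Zx=0$ for $Z\in\bB(P)$.

\begin{lemma}\label{lem:disc}
The sets $\bB(P)$ have the following properties.
\begin{description}
\item[(i)] If $Z\in\bB(P)$, $Z'\in\bB(P')$ and $N$ is real, then
$Z+Z'\in\bB(P+P')$ and $N^\top ZN\in\bB(N^\top PN)$. Also
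$\iota\epsilon I\in\bB(\epsilon I)$ for $\epsilon\ge0$.
\item[(ii)] If $Z\in\bS^n$ and $\Im Z>0$, then
$Z\in\bB\bigl(\Im Z+(\Re Z)(\Im Z)^{-1}\Re Z\bigr)$.
\item[(iii)] If $Z\in\bB(P)$, then $0\le\Im Z\le P$, $-P/2\le\Re Z\le P/2$ and
$\|Z\|\le\|P\|$. The sum of the singular values of $Z$ is at most $\tr P$.
\end{description}
\end{lemma}
\begin{proof}
(i). The assertion on sums follows from
$\sqrt{ab}+\sqrt{a'b'}\le\sqrt{(a+a')(b+b')}$. The others follow directly from
\eqref{eq:disc}.

(ii). The Cauchy--Schwarz inequality gives \eqref{eq:disc} with
$P=Z(\Im Z)^{-1}Z^*$. Expanding this product gives the stated matrix.

(iii). Taking $y=x$ shows that $x^*Zx$ lies in the disc with center
$\iota x^*Px/2$ and radius $x^*Px/2$. This gives the bounds on $\Im Z$ and
$\Re Z$. Hence $|y^*Zx|\le(y^*Py+x^*Px)/2$. Apply this to the pairs of singular
vectors of $Z$.
\end{proof}

For the rest of this section we fix $k$, assume (A), and suppose that
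\begin{equation}\label{eq:hyp}
 Z\equiv X_k-X_*\in\bB(P).
\end{equation}
Set
\begin{equation}\label{eq:S}
 S=\Psi(P)+\epsilon_kV_*^\top V_*,\quad U_*=-\cL^{-1}(V_*^\top V_*),\quad
 \wh P=-\cL^{-1}(S)=\cT(P)+\epsilon_kU_* .
\end{equation}
When $R_k$ is nonsingular, define for $X\in\bS^n$
\begin{equation}\label{eq:ham}
 \cH(X)=\begin{bmatrix}A_k-G_kX&-G_k\\-\cR_k(X)&-(A_k-G_kX)^\top\end{bmatrix}
 =\begin{bmatrix}I&0\\-X&I\end{bmatrix}\cH(0)\begin{bmatrix}I&0\\X&I\end{bmatrix}.
\end{equation}
We write $(x,p)$ for the column vector with blocks $x$ and $p$.

\begin{proposition}\label{prop:key}
Under \textup{(A)} and \eqref{eq:hyp}, $R_k$ is nonsingular. For
$x,p\in\mathbb C^n$, put $(x',p')=\cH(X_*)(x,p)$ and
$d(x,p)=-\Im(x'^*p+x^*p')$. Then
\begin{description}
\item[(i)] $d(x,p)\ge0$, and $|y^*(p'+A_*^\top p)|^2\le(y^*Sy)\,d(x,p)$ for all
$y\in\mathbb C^n$.
\item[(ii)] If $p=p'=0$, then $x'=A_*x$.
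\end{description}
\end{proposition}
\begin{proof}
Let $K=M_k+\cD(X_*)=\Lambda(X_*)+W$, where $W=\Pi(Z)+\iota\epsilon_kI$. By
Lemma~\ref{lem:disc}(i), $W\in\bB(\Pi(P)+\epsilon_kI)$. The matrix $\Lambda(X_*)$
is real symmetric and $V_*^\top\Lambda(X_*)=0$. Hence, for all $w$ and $y$,
\begin{equation}\label{eq:K1}
 \Im(w^*Kw)=\Im(w^*Ww)\ge0,\qquad |y^*V_*^\top Kw|^2\le(y^*Sy)\Im(w^*Kw).
\end{equation}
We claim that, for $w=(x,u)$,
\begin{equation}\label{eq:K2}
 \Im(w^*Kw)=0\ \text{ and }\ [0,\ I_m]Kw=0\quad\Longrightarrow\quad u=F_*x .
\end{equation}
If $\epsilon_k>0$, then $\Im W>0$ and so $w=0$. Otherwise $X_*$ is regular. Then
$Ww=0$ by \eqref{eq:disc}, and the claim follows from
\[
 0=[0,\ I_m]\Lambda(X_*)(w-V_*x)=R_c(X_*)(u-F_*x).
\]
The lower right block of $K$ is $R_k$. If $R_ku=0$, then \eqref{eq:K2} applies to
$w=(0,u)$ and gives $u=0$. So $R_k$ is nonsingular.

Now put $u=-R_k^{-1}(L_k^\top x+B^\top(X_*x+p))$ and $w=(x,u)$. By
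\eqref{eq:coef} and \eqref{eq:ham},
\[
 x'=Dw,\qquad M_kw+J^\top(X_*x'+p')+D^\top(X_*x+p)=0 .
\]
Since $x=Jw$, the second equation is $Kw=-J^\top p'-D^\top p$. Therefore
\[
 w^*Kw=-(x^*p'+x'^*p),\qquad V_*^\top Kw=-(p'+A_*^\top p),
\]
and (i) follows from \eqref{eq:K1}. If $p=p'=0$, then $Kw=0$, and \eqref{eq:K2}
gives $x'=DV_*x=A_*x$.
\end{proof}

\begin{theorem}\label{thm:step}
Under \textup{(A)} and \eqref{eq:hyp}, the CARE \eqref{eq:care} has a unique
stabilizing solution $X_+\in\bS^n$, and $X_+-X_*\in\bB(\wh P)$.
\end{theorem}
\begin{proof}
Write $\cH=\cH(X_*)$. Suppose that $\cH(x,p)=\iota\omega(x,p)$ with $\omega$
real. Then $d(x,p)=0$, so $(\iota\omega I+A_*^\top)p=0$ by
Proposition~\ref{prop:key}(i), and $p=0$. By part (ii), $A_*x=\iota\omega x$, and
$x=0$. Thus $\cH$ has no eigenvalue on the imaginary axis. With
$\mathcal J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$ we have
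$\cH^\top\mathcal J+\mathcal J\cH=0$. So $\cH$ is similar to $-\cH^\top$, and its
stable invariant subspace has dimension $n$.

Let $z(t)=(x(t),p(t))$ solve $\dot z=\cH z$ in this subspace. It decays
exponentially, so
\begin{align*}
 \Im(x(0)^*p(0))&=\int_0^\infty d(x(t),p(t))\,dt\ge0,\\
 y^*p(0)&=-\int_0^\infty(e^{A_*t}y)^*(\dot p+A_*^\top p)\,dt .
\end{align*}
Proposition~\ref{prop:key}(i) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:julia}
 |y^*p(0)|^2\le(y^*\wh Py)\,\Im(x(0)^*p(0)).
\end{equation}
In particular $x(0)=0$ forces $p(0)=0$. Hence the stable subspace is a graph
$\{(x,Z_+x)\}$. For two solutions in it, $z_1^\top\mathcal Jz_2$ is constant and
tends to zero, so $Z_+^\top=Z_+$. By \eqref{eq:julia}, $Z_+\in\bB(\wh P)$.

By \eqref{eq:ham}, the stable subspace of $\cH(0)$ is the graph of
$X_+=X_*+Z_+$. This property is equivalent to $\cR_k(X_+)=0$ with $A_k-G_kX_+$
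stable, which proves both existence and uniqueness.
\end{proof}

The method is stated in Algorithm~\ref{alg:fp}. We say that it is \emph{well
defined} if, for every $k$, $R_k$ is nonsingular and \eqref{eq:care} has a
stabilizing solution. Theorem~\ref{thm:sda} will show that SDA computes this
solution under (A).

\begin{algorithm}
\caption{FP-CARE\_SDA with a complex initial matrix}\label{alg:fp}
\begin{algorithmic}[1]
\REQUIRE The data of the SCARE, $X_0\in\bS^n$ with $\Im X_0>0$, and shifts
$\epsilon_k\ge0$ (zero shifts suffice for a regular solution).
\ENSURE Real approximations $\Re X_k$ to $X_*$.
\FOR{$k=0,1,2,\dots$}
\STATE Form $M_k=M+\Pi(X_k)+\iota\epsilon_kI$ and the matrices \eqref{eq:coef}.
\STATE Let $X_{k+1}$ be the stabilizing solution of \eqref{eq:care}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis for the Complex FP-CARE\_SDA Method}\label{sec:conv}
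For $X_0\in\bS^n$ with $\Im X_0>0$, put
\begin{equation}\label{eq:P0}
 P_0=\Im X_0+(\Re X_0-X_*)(\Im X_0)^{-1}(\Re X_0-X_*).
\end{equation}

\begin{theorem}\label{thm:main}
Assume \textup{(A)} and let $X_0\in\bS^n$ with $\Im X_0>0$. Then
\begin{description}
\item[(i)] Algorithm~\ref{alg:fp} is well defined.
\item[(ii)] For each $k\ge0$ we have $X_k-X_*\in\bB(P_k)$, where
\[
 P_k=\cT^k(P_0)+\sum_{l=0}^{k-1}\epsilon_l\,\cT^{k-1-l}(U_*).
\]
In particular, $\|X_k-X_*\|\le\|P_k\|$ and $-P_k/2\le\Re X_k-X_*\le P_k/2$.
\item[(iii)] If $\epsilon_k\to0$, then $X_k\to X_*$. If $\epsilon_k=O(\sigma^k)$
with $\rho_*<\sigma<1$, then $\|X_k-X_*\|=O(\sigma^k)$.
\end{description}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:disc}(ii), $X_0-X_*\in\bB(P_0)$. Since
$P_{k+1}=\cT(P_k)+\epsilon_kU_*$, assertions (i) and (ii) follow by induction
from Theorem~\ref{thm:step} and Lemma~\ref{lem:disc}(iii). For every
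$\sigma'\in(\rho_*,1)$ the norm of $\cT^k$ is $O(\sigma'^k)$. Inserting this in
the formula for $P_k$ gives (iii); for the second claim take $\sigma'<\sigma$.
\end{proof}

For $X_0=\iota\eta I$ we have $P_0=\eta I+X_*^2/\eta$. Since $\cT$ is positive,
this proves \eqref{eq:headline}. The next theorem shows that this bound has the
right order at every step, and that the computable matrix $\Im X_k$ has the same
order as the error.

\begin{theorem}\label{thm:rate}
Let $X_*$ be a regular stabilizing solution, let $\epsilon_k\equiv0$, and let
$\Im X_0>0$. There is $c>0$, depending on the data and on $X_0$, such that
\[
 c\,\|\cT^k(I)\|\le\|\Im X_k\|\le\|X_k-X_*\|\le\|P_0\|\,\|\cT^k(I)\|
 \qquad(k\ge0).
\]
Consequently $\lim_{k\to\infty}\|X_k-X_*\|^{1/k}=\rho_*$.
\end{theorem}
\begin{proof}
Only the first inequality needs proof. Let $\Phi$ be the map
$X_k\mapsto X_{k+1}$, on the subset of $\bS^n$ where it is defined. The
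derivative of \eqref{eq:care} at a stabilizing solution is an invertible Lyapunov
operator. By the implicit function theorem, the domain of $\Phi$ is open and
$\Phi$ is holomorphic. By uniqueness of the stabilizing solution, $\Phi$ is real
at real points.

We have $\Phi(X_*)=X_*$, and
$(M+\Pi(X)+\cD(\Phi(X)))\left[\begin{smallmatrix}I\\F(X)\end{smallmatrix}\right]=0$
with $F(X)=-R_c(X)^{-1}(L_c(X)^\top+B^\top\Phi(X))$. Differentiate this at $X_*$
and multiply by $V_*^\top$. Since $V_*^\top\Lambda(X_*)=0$, we obtain
$\Phi'(X_*)=\cT$. As $\rho_*<1$, some open neighborhood of $X_*$ is mapped into
itself. Choose $\delta>0$ so that it contains $X_*+sI$ for $|s|\le\delta$.

Fix $k$ and $v\in\mathbb R^n$, and put $f(s)=v^\top(\Phi^k(X_*+sI)-X_*)v$. This
function is holomorphic near $\{|s|\le\delta\}$, has real Taylor coefficients,
and satisfies $f'(0)=v^\top\cT^k(I)v$. By Theorem~\ref{thm:main}, it is also
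holomorphic with $\Im f\ge0$ in the upper half-plane. Harnack's inequality for
the half-plane gives
\[
 \Im f(\delta e^{\iota\theta})\le\frac{1+|\cos\theta|}{\sin\theta}\,
 \Im f(\iota\delta)\qquad(0<\theta<\pi).
\]
Therefore
\[
 \delta f'(0)=\frac2\pi\int_0^\pi\Im f(\delta e^{\iota\theta})\sin\theta\,d\theta
 \le4\Im f(\iota\delta).
\]
The function $X\mapsto v^\top\Im\Phi^k(X)v$ is nonnegative and harmonic on the
connected open set $\{X\in\bS^n:\Im X>0\}$. By Harnack's inequality again,
$\Im f(\iota\delta)\le\kappa\,v^\top(\Im X_k)v$, where $\kappa$ depends only on
the points $X_*+\iota\delta I$ and $X_0$. Hence
$\Im X_k\ge\frac{\delta}{4\kappa}\cT^k(I)$.

Finally, $\|\cT^k(I)\|$ is the operator norm of the positive map $\cT^k$ on the
real symmetric matrices, so its $k$th root tends to $\rho_*$.
\end{proof}

We now drop (A) and show that the decay of $\Im X_k$ characterizes the existence
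of a stabilizing solution.

\begin{theorem}\label{thm:converse}
Let the data be arbitrary, $0<\sigma<1$, $\epsilon_k=\sigma^k$ and $\Im X_0>0$.
The following are equivalent.
\begin{description}
\item[(a)] The SCARE has a stabilizing solution with a gain for which
$\rho_*<\sigma$.
\item[(b)] Algorithm~\ref{alg:fp} is well defined and $\Im X_k=O(\sigma^k)$.
\end{description}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, (a) implies (b). Assume (b), and put
\[
 V_k=\begin{bmatrix}I\\-R_k^{-1}(L_k^\top+B^\top X_{k+1})\end{bmatrix},\qquad
 \Lambda_k=M_k+\cD(X_{k+1}).
\]
Then $DV_k=A_k-G_kX_{k+1}$ is stable and $\Lambda_kV_k=0$. As $\Lambda_k$ is
symmetric,
\begin{equation}\label{eq:two}
 V_k^*(\Im\Lambda_k)V_k=0,\qquad V_k^\top(\Lambda_{k+1}-\Lambda_k)V_{k+1}=0 .
\end{equation}

We first show that $\{X_k\}$ converges. The equations \eqref{eq:two} are a
Lyapunov equation for $\Im X_{k+1}$ and a Sylvester equation for
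$X_{k+2}-X_{k+1}$. With $W_k(t)=V_ke^{DV_kt}$, they give
\begin{equation}\label{eq:int}
\begin{aligned}
 \Im X_{k+1}&=\int_0^\infty W_k^*(\Im M_k)W_k\,dt,\\
 X_{k+2}-X_{k+1}&=\int_0^\infty W_k^\top(M_{k+1}-M_k)W_{k+1}\,dt .
\end{aligned}
\end{equation}
By induction, $\Im X_k>0$ for all $k$. Choose $c\ge(1-\sigma)/\sqrt\sigma$ so
large that
\begin{equation}\label{eq:pick}
 |y^\top(X_{k+1}-X_k)x|^2\le c^2\,\Im(y^*X_ky)\,\Im(x^*X_{k+1}x)
 \quad\text{for all }x,y
\end{equation}
holds for $k=0$. Suppose that it holds for some $k$. Since
$|\epsilon_{k+1}-\epsilon_k|^2\le c^2\epsilon_k\epsilon_{k+1}$, the
Cauchy--Schwarz inequality gives the same bound with $M_k,M_{k+1}$ in place of
$X_k,X_{k+1}$. Applied to \eqref{eq:int}, it then gives \eqref{eq:pick} for
$k+1$. Hence $\|X_{k+1}-X_k\|=O(\sigma^k)$. So $X_k$ tends to a real symmetric
matrix $X_*$, and $\Lambda_k\to\Lambda(X_*)$.

Next we construct a gain. The matrices $Y_k=\sigma^{-k}\Im X_k>0$ satisfy
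$\tr Y_k\le c'$ for some $c'$, and by \eqref{eq:two}
\begin{equation}\label{eq:Y}
 V_k^*\bigl(\sigma\cD(Y_{k+1})+\Pi(Y_k)+I\bigr)V_k=0 .
\end{equation}
The adjoints of $\cD$ and $\Pi$ for the trace pairing are
$\cD^\dagger(\Omega)=D\Omega J^\top+J\Omega D^\top$ and
$\Pi^\dagger(\Omega)=\sum_iN_i\Omega N_i^\top$. Fix $\nu\ge1$. For
$k=2\nu,2\nu-1,\dots,\nu$, define $\Omega_k=V_k\Sigma_kV_k^*$ by
\[
 \sigma\cD^\dagger(\Omega_{2\nu})=-I,\qquad
 \sigma\cD^\dagger(\Omega_k)=-\Pi^\dagger(\Omega_{k+1})\quad(k<2\nu).
\]
These are Lyapunov equations for $\Sigma_k$ with stable coefficients $DV_k$, so
they have Hermitian solutions $\Sigma_k\ge0$. Multiply \eqref{eq:Y} by
$\Sigma_k$, take traces and sum. The sum telescopes to
\[
 \sum_{k=\nu}^{2\nu}\tr\Omega_k
 =\tr Y_{2\nu+1}-\tr\bigl(Y_\nu\Pi^\dagger(\Omega_\nu)\bigr)\le c' .
\]
Choose $l\in[\nu,2\nu]$ with $\tr\Omega_l\le c'/\nu$, and put
$\Omega^{(\nu)}=\sum_{k=l}^{2\nu}\Omega_k$. These matrices are bounded, and as
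$\nu\to\infty$,
\begin{align*}
 (\sigma\cD^\dagger+\Pi^\dagger)(\Omega^{(\nu)})+I&=\Pi^\dagger(\Omega_l)\to0,\\
 \Lambda(X_*)\Omega^{(\nu)}&=\sum_{k=l}^{2\nu}(\Lambda(X_*)-\Lambda_k)\Omega_k\to0 .
\end{align*}
The real part $\Omega$ of a limit point therefore satisfies
\[
 \Omega\ge0,\qquad(\sigma\cD^\dagger+\Pi^\dagger)(\Omega)=-I,\qquad
 \Lambda(X_*)\Omega=0 .
\]

Let $\Sigma=J\Omega J^\top$. If $\Sigma v=0$ with $v$ real, then
$\Omega J^\top v=0$, and so $-v^\top v=v^\top\Pi^\dagger(\Omega)v\ge0$. Thus
$\Sigma>0$. The matrix $V_*=\Omega J^\top\Sigma^{-1}$ has upper block $I$ and
satisfies \eqref{eq:stab}. Taking a Schur complement gives
$\Omega\ge V_*\Sigma V_*^\top$. With $A_*=DV_*$, it follows that
\[
 \sigma(A_*\Sigma+\Sigma A_*^\top)+\Pi^\dagger(V_*\Sigma V_*^\top)\le-I .
\]
The left side is the adjoint of $\sigma\cL+\Psi$ applied to $\Sigma$. By
Lemma~\ref{lem:schneider}, the eigenvalues of this adjoint, and hence those of
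$\sigma\cL+\Psi$, have negative real parts. The same lemma now shows that $A_*$
is stable and $\rho_*<\sigma<1$, and then that $X_*$ is stabilizing.
\end{proof}

\section{Truncated FP-CARE\_SDA Method}\label{sec:sda}
Following \cite{hkll2}, we apply the SDA of Chu, Fan and Lin \cite{cfl} to the
equation for the correction $X-X_k$. Its Hamiltonian matrix is $\cH(X_k)$. For a
Cayley parameter $\gamma>0$, let
\[
 \Gamma=\begin{bmatrix}\gamma I-(A_k-G_kX_k)&G_k\\
 -\cR_k(X_k)&\gamma I-(A_k-G_kX_k)^\top\end{bmatrix}.
\]
We write the initialization with a single block inverse:
\begin{subequations}\label{eq:sda}
\begin{gather}
 \begin{bmatrix}\wh E_0&-\wh G_0\\ \wh H_0&\wh E_0^\top\end{bmatrix}
 =2\gamma\Gamma^{-1}-I,\label{eq:sda0}\\
\begin{aligned}
 \wh E_{j+1}&=\wh E_j(I+\wh G_j\wh H_j)^{-1}\wh E_j,\\
 \wh G_{j+1}&=\wh G_j+\wh E_j(I+\wh G_j\wh H_j)^{-1}\wh G_j\wh E_j^\top,\\
 \wh H_{j+1}&=\wh H_j+\wh E_j^\top\wh H_j(I+\wh G_j\wh H_j)^{-1}\wh E_j .
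\end{aligned}
\end{gather}
\end{subequations}
Interchanging the block rows of $\Gamma$ gives a symmetric matrix. This justifies
the block form in \eqref{eq:sda0}, and all $\wh G_j,\wh H_j$ are symmetric. The
\emph{truncated method} chooses $\gamma_k>0$ and an integer $j_k\ge0$, and
replaces line 3 of Algorithm~\ref{alg:fp} by
\begin{equation}\label{eq:trunc}
 X_{k+1}=X_k+\wh H_{j_k},\qquad\gamma=\gamma_k .
\end{equation}

In this section we again assume (A) and \eqref{eq:hyp}, and use the notation
\eqref{eq:S}. Put
\[
 h=2/\gamma,\quad C_\gamma=(\gamma I-A_*)^{-1}(\gamma I+A_*),\quad
 P^{(\ell)}=\wh P+(C_\gamma^\ell)^\top(P-\wh P)C_\gamma^\ell .
\]
For a sequence $z_t$, write $\tilde z_t=(z_t+z_{t+1})/2$ and
$z_t'=(z_{t+1}-z_t)/h$. A \emph{chain of length} $\ell$ is a sequence
$z_t=(x_t,p_t)$, $0\le t\le\ell$, with $z_t'=\cH(X_*)\tilde z_t$ for $t<\ell$.
Put $q_t=p_t-Zx_t$. By \eqref{eq:ham}, the chain condition says that $(x_t,q_t)$
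satisfies the same recursion with $\cH(X_k)$.

\begin{lemma}\label{lem:chain}
If a chain has $q_\ell=0$, then $\Im(x_0^*p_0)\ge0$ and
\[
 |y^*p_0|^2\le(y^*P^{(\ell)}y)\,\Im(x_0^*p_0)\qquad\text{for all }y .
\]
If also $x_0=0$, then the chain is zero.
\end{lemma}
\begin{proof}
Let $y_t=C_\gamma^ty$, so that $y_t'=A_*\tilde y_t$. We sum the identity
$a_{t+1}^*b_{t+1}-a_t^*b_t=h(a_t'^*\tilde b_t+\tilde a_t^*b_t')$ for the pairs
$(x,p)$, $(y,p)$ and $(y,\wh Py)$. Using $p_\ell=Zx_\ell$ and $\cL(\wh P)=-S$, we
get
\begin{align}
 \Im(x_0^*p_0)&=\Im(x_\ell^*Zx_\ell)+h\sum_{t<\ell}d(\tilde x_t,\tilde p_t),
 \label{eq:c1}\\
 y^*p_0&=y_\ell^*Zx_\ell-h\sum_{t<\ell}\tilde y_t^*(p_t'+A_*^\top\tilde p_t),
 \notag\\
 y^*P^{(\ell)}y&=y_\ell^*Py_\ell+h\sum_{t<\ell}\tilde y_t^*S\tilde y_t .
 \label{eq:c3}
\end{align}
The inequalities follow from \eqref{eq:hyp}, Proposition~\ref{prop:key}(i) and
the Cauchy--Schwarz inequality.

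If $x_0=0$, all the nonnegative terms in \eqref{eq:c1} vanish. Then
$p_\ell=Zx_\ell=0$ and $p_t'+A_*^\top\tilde p_t=0$. The latter means
$p_t=C_\gamma^\top p_{t+1}$, so all $p_t$ vanish. By
Proposition~\ref{prop:key}(ii), $x_{t+1}=C_\gamma x_t$, so all $x_t$ vanish too.
\end{proof}

\begin{theorem}\label{thm:sda}
Assume \textup{(A)} and \eqref{eq:hyp}, and let $\gamma>0$. Then
\begin{description}
\item[(i)] All inverses in \eqref{eq:sda} exist.
\item[(ii)] $X_k+\wh H_j-X_*\in\bB(P^{(2^j)})$ for each $j\ge0$.
\item[(iii)] $\|X_k+\wh H_j-X_+\|=O(\mu^{2^j})$ for some $\mu<1$, where $X_+$ is
the stabilizing solution of \eqref{eq:care}.
\end{description}
\end{theorem}
\begin{proof}
(i). We prove by induction that $\wh E_j,\wh G_j,\wh H_j$ exist, and that
$(x_0,q_0)$ and $(x_\ell,q_\ell)$ are the ends of a chain of length $\ell=2^j$ if
and only if
\begin{equation}\label{eq:ends}
 x_\ell=\wh E_jx_0-\wh G_jq_\ell,\qquad q_0=\wh H_jx_0+\wh E_j^\top q_\ell .
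\end{equation}
For $\ell=1$ the chain condition is $\Gamma(\tilde x_0,\tilde q_0)=\gamma(x_0,q_1)$.
A null vector of $\Gamma$ thus gives a chain with $x_0=q_1=0$, and it is zero by
Lemma~\ref{lem:chain}. Now \eqref{eq:ends} follows from
$(x_1,q_0)=2(\tilde x_0,\tilde q_0)-(x_0,q_1)$.

Assume the assertion for $j$, and let $(I+\wh G_j\wh H_j)a=0$. By
\eqref{eq:ends}, some chain of length $2\ell$ has
\[
 (x_0,q_0)=(0,\wh E_j^\top\wh H_ja),\quad(x_\ell,q_\ell)=(a,\wh H_ja),\quad
 (x_{2\ell},q_{2\ell})=(\wh E_ja,0).
\]
Lemma~\ref{lem:chain} gives $a=0$, so the next inverse exists. For a general
chain of length $2\ell$, the relations \eqref{eq:ends} for its two halves
determine the middle point by
\[
 (I+\wh G_j\wh H_j)x_\ell=\wh E_jx_0-\wh G_j\wh E_j^\top q_{2\ell},\qquad
 q_\ell=\wh H_jx_\ell+\wh E_j^\top q_{2\ell}.
\]
After this substitution, the remaining two relations are exactly \eqref{eq:ends}
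for $j+1$.

(ii). For any $x_0$ there is a chain with $q_\ell=0$, and it has
$p_0=(Z+\wh H_j)x_0$. Apply Lemma~\ref{lem:chain}.

(iii). Let $(x(t),p(t))$ solve $\dot z=\cH(X_*)z$, decay as $t\to-\infty$, and
satisfy $p(0)=Zx(0)$. Then
\[
 0\le\Im(x(0)^*Zx(0))=-\int_{-\infty}^0d(x(t),p(t))\,dt\le0 .
\]
So $p(0)=0$, and Proposition~\ref{prop:key} gives successively
$\dot p=-A_*^\top p$, $p\equiv0$ and $\dot x=A_*x$ for $t\le0$. Since $A_*$ is
stable, $x\equiv0$. The antistable subspace of $\cH(X_k)$ therefore has the form
$\{(-Yq,q)\}$ for some matrix $Y$. Its stable subspace is $\{(x,\Delta x)\}$,
where $\Delta=X_+-X_k$.

The rest is the usual argument for SDA. Chains in the stable subspace satisfy
$x_{t+1}=C_1x_t$, and chains in the antistable subspace satisfy $q_t=C_2q_{t+1}$,
where the Cayley transforms $C_1,C_2$ have spectral radii less than one. The
second relation in \eqref{eq:ends} gives
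\[
 \Delta-\wh H_j=\wh E_j^\top\Delta C_1^\ell,\qquad
 \wh E_j^\top=(I+\wh H_jY)C_2^\ell .
\]
With $\Xi=C_2^\ell\Delta C_1^\ell$, we obtain
$(\Delta-\wh H_j)(I+Y\Xi)=(I+\Delta Y)\Xi$. Since $\Xi=O(\mu^\ell)$ for some
$\mu<1$, (iii) follows.
\end{proof}

\section{Convergence Analysis for the Truncated Method}\label{sec:convtrunc}
Let $\Theta_k=C_{\gamma_k}^{2^{j_k}}$. Starting from \eqref{eq:P0}, we now define
$P_k$ by
\begin{equation}\label{eq:Pk}
 P_{k+1}=\wh P_k+\Theta_k^\top(P_k-\wh P_k)\Theta_k,\qquad
 \wh P_k=\cT(P_k)+\epsilon_kU_* .
\end{equation}

\begin{theorem}\label{thm:trunc}
Assume \textup{(A)}. Let $\Im X_0>0$, let $0<\gamma_-\le\gamma_k\le\gamma_+<\infty$,
and let the integers $j_k\ge0$ be arbitrary. For the truncated method
\eqref{eq:trunc} the following hold.
\begin{description}
\item[(i)] No breakdown occurs, and $X_k-X_*\in\bB(P_k)$ for each $k\ge0$.
\item[(ii)] If $\epsilon_k\to0$, then $P_k\to0$ and $X_k\to X_*$. Both converge
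R-linearly if $\epsilon_k=O(\sigma^k)$ for some $\sigma\in(0,1)$.
\item[(iii)] For each $\sigma\in(\rho_*,1)$ there is an integer $j(\sigma)$,
independent of $X_0$, such that $\|X_k-X_*\|\le\|P_k\|=O(\sigma^k)$ whenever
$j_k\ge j(\sigma)$ for all $k$ and $\epsilon_k=O(\sigma^k)$.
\end{description}
\end{theorem}
\begin{proof}
(i). This follows by induction from Proposition~\ref{prop:key} and
Theorem~\ref{thm:sda}.

(ii). The linear map $\cT_k(P)=\cT(P)+\Theta_k^\top(P-\cT(P))\Theta_k$ is
positive, by \eqref{eq:c3} with $S=\Psi(P)$. By \eqref{eq:Pk},
\begin{equation}\label{eq:Pineq}
 0\le P_{k+1}\le\cT_k(P_k)+\epsilon_kU_* .
\end{equation}
Let $U=-\cL^{-1}(I)>0$ and $\beta=2\gamma_-/(\gamma_++\|A_*\|)^2$. For
$\gamma\in[\gamma_-,\gamma_+]$,
\begin{equation}\label{eq:U}
 U-C_\gamma^\top UC_\gamma
 =2\gamma(\gamma I-A_*)^{-\top}(\gamma I-A_*)^{-1}\ge\beta I .
\end{equation}
Iterating gives $\Theta_k^\top U\Theta_k\le U-\beta I$. The matrix
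$P_\circ=\sum_{l\ge0}\cT^l(U)>0$ satisfies $P_\circ-\cT(P_\circ)=U$. Hence
\[
 \cT_k(P_\circ)=P_\circ-(U-\Theta_k^\top U\Theta_k)\le\alpha P_\circ,\qquad
 \alpha=1-\beta/\|P_\circ\|<1 .
\]
Let $a_k$ be the least number with $P_k\le a_kP_\circ$, and choose $b$ with
$U_*\le bP_\circ$. By \eqref{eq:Pineq}, $a_{k+1}\le\alpha a_k+b\epsilon_k$. This
proves (ii).

(iii). Choose $\alpha\in(\rho_*,\sigma)$ and take instead
$P_\circ=\sum_{l\ge0}\alpha^{-l-1}\cT^l(I)$. Then
\[
 \cT_k(P_\circ)\le\alpha P_\circ-I+\Theta_k^\top P_\circ\Theta_k .
\]
By \eqref{eq:U}, $C_\gamma^\ell\to0$ uniformly on $[\gamma_-,\gamma_+]$. So there
is $j(\sigma)$ such that $\Theta_k^\top P_\circ\Theta_k\le I$ for
$j_k\ge j(\sigma)$. The argument of (ii) now gives $a_k=O(\sigma^k)$.
\end{proof}

Since the theorem holds for all sequences $j_k$, it covers adaptive choices such
as the residual test in \cite[Remark 3.1]{hkll2}. When the sequences are fixed in
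advance, complex arithmetic can be replaced by a random real initial matrix.

\begin{theorem}\label{thm:real}
Let $X_*$ be a regular stabilizing solution and $\epsilon_k\equiv0$. Fix
sequences $\gamma_k,j_k$ as in Theorem~\ref{thm:trunc}, independent of $X_0$. Let
$\wh X$ be real symmetric and $\eta>0$, and let $P_k$ be the matrices
\eqref{eq:Pk} for the initial matrix $\wh X+\iota\eta I$.
\begin{description}
\item[(i)] Let $X_0=\wh X+sI$, where $s\in\mathbb R$ has the Cauchy density
$\eta/(\pi(s^2+\eta^2))$. Almost surely the truncated method does not break
down, and
\[
 \mathbb P\bigl(\|X_k-X_*\|\ge\tau\bigr)\le\frac{2\tr P_k}{\tau}
 \qquad(k\ge0,\ \tau>0).
\]
\item[(ii)] For Lebesgue-almost every real symmetric $X_0$, the truncated method
does not break down and converges R-linearly to $X_*$. The convergence factor is
at most $\sigma$ if $\sigma\in(\rho_*,1)$ and $j_k\ge j(\sigma)$ for all $k$.
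\end{description}
\end{theorem}
\begin{proof}
(i). Regard $s$ as a complex variable. Each matrix formed by the method is a
rational function of $s$ with real coefficients. Each matrix to be inverted is
nonsingular for $\Im s>0$ by Theorem~\ref{thm:trunc}, so its determinant has only
finitely many zeros. Hence breakdown occurs for at most countably many $s$.

Let $Z(s)=X_k(s)-X_*$. For $\Im s>0$ we have $\Im Z(s)\ge0$, and so
$\|(Z(s)+\iota\tau I)^{-1}\|\le1/\tau$. The rational function
\[
 \varphi(s)=\tr\bigl(Z(s)(Z(s)+\iota\tau I)^{-1}\bigr)
 =n-\iota\tau\tr(Z(s)+\iota\tau I)^{-1}
\]
is therefore bounded in the upper half-plane, and Poisson's formula gives
$\mathbb E\varphi(s)=\varphi(\iota\eta)$. For real $s$ without breakdown, $Z(s)$
is real symmetric and $\Re\varphi(s)=\sum\lambda^2/(\lambda^2+\tau^2)$, summed
over its eigenvalues. This sum is nonnegative, and it is at least $1/2$ when
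$\|Z(s)\|\ge\tau$. On the other hand, $|\varphi(\iota\eta)|\le\tr P_k/\tau$ by
Lemma~\ref{lem:disc}(iii). This proves (i).

(ii). Take $\tau=k^2\tr P_k$ in (i); if $P_k=0$, then (i) gives $X_k=X_*$ almost
surely. By the Borel--Cantelli lemma, for almost every $s$ we have
$\|X_k-X_*\|\le k^2\tr P_k$ for all large $k$. Theorem~\ref{thm:trunc} now gives
the assertions for almost every point of the line $\wh X+\mathbb RI$. The set of
initial matrices for which they fail is a Borel set, and $\wh X$ is arbitrary. By
Fubini's theorem this set has measure zero.
\end{proof}

\section{Examples}\label{sec:ex}
Both examples can be checked by hand. In both, $r=1$, $L=0$, $B_0^1=0$ and
$\epsilon_k\equiv0$.

\begin{example}
Let $n=m=2$, $A=0$, $B=I$, $A_0^1=2I$, $R=\diag(1,-1)$ and $Q=-3R$. The SCARE is
$4X-3R-XRX=0$. Its stabilizing solution is $X_*=3R$, with $F_*=-3I$ and
$\cT(P)=\frac23P$. For $X_k=\diag(a_k,b_k)$, the CARE decouples into
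\[
 a_{k+1}^2=4a_k-3,\quad\Re a_{k+1}>0;\qquad
 b_{k+1}^2=-4b_k-3,\quad\Re b_{k+1}<0 .
\]
Let $X_0=sI$ with $s$ real. The first problem has no solution if $s\le3/4$, and
the second has none if $s\ge-3/4$. So the iteration of \cite{hkll} fails at its
first step for every real $s$. From $X_0=\iota I$ we obtain
$X_1=\diag(1+2\iota,-1+2\iota)$, and \eqref{eq:headline} gives
$\|X_k-X_*\|\le10(2/3)^k$.

The matrix $R$ is another solution, which is not stabilizing. The truncated method
started there cannot leave it. Thus the exceptional set in
Theorem~\ref{thm:real} can be nonempty.
\end{example}

\begin{example}\label{ex:definite}
Let $n=m=1$, $A=-1$, $B=R=1$, $A_0^1=2$ and $Q=q\in(0,3]$. The assumptions of
\cite{hkll} hold, $X_*=1+\sqrt{1+q}\in(2,3]$ and $\rho_*=2/(1+X_*)<2/3$. From
$X_0=0$,
\[
 X_{k+1}=-1+\sqrt{1+q+4X_k}\le q/2+2X_k,
\]
so $X_k\le2^{k-1}q$. More than $\log_2(1/q)$ steps are needed to bring the error
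below $1$. From $X_0=\iota$, \eqref{eq:headline} gives $|X_k-X_*|\le10(2/3)^k$
uniformly in $q$.
\end{example}

\section{Conclusions}
Started from a complex symmetric matrix with positive definite imaginary part,
FP-CARE\_SDA converges to any regular stabilizing solution, with convergence
factor exactly $\rho_*$ and without sign or detectability conditions. A
geometrically decreasing imaginary shift extends R-linear convergence to
nonregular stabilizing solutions and characterizes existence. With Cayley
parameters in a compact subset of $(0,\infty)$, the inner SDA may be truncated
arbitrarily. In the regular case, a prescribed truncation also works from almost
every real initial matrix. We have not treated rounding errors, or equations whose
solutions are only marginally stabilizing.

\end{document}
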